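# How Many Classes Does Few-Shot Transfer Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The features of a classifier trained on randomly drawn classes can be used to learn new classes from a few samples. Existing guarantees in this setting require the number of training classes to exceed a measure of the size of the network. We remove this requirement for networks that pool local features. We prove that few-shot error generalizes to unseen classes uniformly over all such networks, whatever their depth, width, weights and feature dimension. If a sample carries class information $I$, spread over its parts, then about $I^2$ source classes are necessary and sufficient for competing with the best pooled network. If some pooled network exhibits neural collapse, the number drops to about $I$, and a single least-squares classifier followed by a linear map attains it. For unrestricted networks the number is exponential in $I$. The proofs couple the classes so that their samples are assembled from one small set of patches.

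## 1 Introduction

A simple and effective approach to few-shot learning is to train one classifier on a set of source classes, freeze its features, and fit a small rule for the new classes on top of them. This approach often matches algorithms designed for few-shot learning (Tian et al., 2020).

Galanti, György and Hutter (2022) proposed an explanation. In their model, source and target classes are independent draws from one distribution. They showed that neural collapse (Papyan et al., 2020), the concentration of features around their class means, then carries over from the source classes to new ones. With $l$ source classes, the gap in their sharper bound (Galanti et al., 2023) is of order $\mathcal C(f)/(\Lambda\sqrt l)$. Here $\mathcal C(f)$ is the product of the Frobenius norms of the layers, and $\Lambda$ is the smallest distance between the source class means.

Such a bound makes the classes pay for the whole network, and more samples per class do not help. Yet networks typically have far more parameters than their datasets have classes. The bound also makes no comparison with other few-shot algorithms. Two questions therefore remain: what determines the number of classes needed, and does a plain classifier need more of them than the best special-purpose algorithm?

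**Contributions.** We answer both questions for feature maps that sum or average arbitrary functions of local patches, as convolutional networks with global average pooling do. We bound the gap between the few-shot errors on seen and unseen classes with no norm, parameter count, margin or feature dimension. We show that neural collapse gives a quadratically better rate. We also show that the outputs of a single classifier compete with every pooled feature map.

These results determine the minimax number of source classes, shown below. The quantity $I$ bounds the class information in one sample (Section 3). The lower bounds hold for all algorithms, even with unlimited data from each source class.

| Feature maps to compete with | If one of them collapses | In general |
|---|---|---|
| Sums of functions of one part | $\tilde\Theta(I)$ | $\tilde\Theta(I^2)$ |
| Sums of functions of $r$ parts | $\tilde\Theta(I^r)$ | $\tilde\Theta(I^{2r})$ |
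| Unrestricted | $e^{\Theta(I)}$ | $e^{\Theta(I)}$ |

Our starting point is a step in the proof of Proposition 4 of Galanti et al. (2022). There, Jensen's inequality replaces each class by one sample from it, and these samples are independent. The step is valid for *any* coupling of the samples. We choose a coupling in which all classes reuse the same few patches. On these samples, a network of any size is a small lookup table.

Section 2 describes the setting and Section 3 the coupling. Section 4 contains the generalization bounds and the results on classifiers. Section 5 determines the number of classes, and Section 6 concludes. All proofs are in the appendix.

### 1.1 Other Related Work

General meta-learning bounds require a number of tasks that grows with the capacity of the representation class (Baxter, 2000; Maurer et al., 2016; Aliakbarpour et al., 2024). Du et al. (2021) and Tripuraneni et al. (2020) charge capacity to the total sample size instead, but they assume a well-specified shared representation and diverse source tasks. We assume neither.

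Dwork et al. (2025) characterize the number of domains needed for domain generalization and show that it can be much smaller than the VC dimension. Their bound in terms of similarity uses a covering number of the set of domains, whereas our results allow exponentially many well-separated classes. Luthra et al. (2026) sharpen the relation between collapse and few-shot error for a fixed representation on given classes, which is complementary to our question.

Several of our tools come from earlier work. Haghtalab et al. (2021) introduced the idea of embedding smooth, dependent draws in a pool of independent ones, to analyze online learning of VC classes. We implement it with the Poisson construction of Li and El Gamal (2018). Alon et al. (2024) counted sign patterns of embedding tables in contrastive learning, and Arriaga and Vempala (2006) derived margin bounds by random projection. The link between least squares and discriminant analysis is classical (Hastie et al., 1994), and our final linear map is fitted in the manner of Xing et al. (2002). To our knowledge, sharing one pool among all classes to eliminate the capacity of the network is new.

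## 2 Problem Setup

An input $x=(u_1,\dots,u_T)$ consists of $T$ *parts*, such as image tiles, audio frames or tokens, each in a standard Borel space. A class is a distribution over inputs. The source classes $\tilde P_1,\dots,\tilde P_l$ and the target classes $P_1,\dots,P_k$ are drawn independently from a distribution $\mathcal D$. We assume $k\ge2$ and $l\ge\max\{k,3\}$.

An *episode* consists of a set $S_c$ of $n$ independent samples from each $P_c$, and an independent query $x$ from a uniformly chosen class. Given a feature map $f$, a rule predicts the class of the query from these $kn+1$ feature vectors. Let $\ell_f(P_1,\dots,P_k)$ be its error probability, with ties counted as errors. The errors on new classes and on the source classes are
$$
L(f)=\mathbb E\,\ell_f(P_1,\dots,P_k),\qquad
\hat L(f)=\operatorname*{Avg}_{c_1,\dots,c_k\text{ distinct}}\ell_f(\tilde P_{c_1},\dots,\tilde P_{c_k}).
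$$
Thus $\hat L(f)$ is a test error on seen classes, and it can be estimated from held-out source samples.

**Feature maps.** Fix a nonempty collection $\mathcal R$ of subsets of $[T]$, called receptive fields, and call $x_R=(u_t)_{t\in R}$ a *patch*. A *pooled feature map* has the form
$$
f(x)=\sum_{R\in\mathcal R}\psi_R(x_R),
$$
where each $\psi_R$ is an arbitrary bounded measurable function into $\mathbb R^p$. We write $\mathcal F_p$ for the set of these maps and $\mathcal F=\bigcup_p\mathcal F_p$. There is no common bound on the $\psi_R$, and each may be a network of any depth and width. BagNets (Brendel and Bethge, 2019) are an example with small receptive fields.

**Rules.** Our rules treat the labels symmetrically, so in analyzing them we take the query from $P_1$. We use two kinds.

- A rule is *Euclidean of type* $(s,d)$ if whether it errs is determined by the signs of $s$ fixed polynomials of degree at most $d$ in the inner products of the feature vectors.
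- A rule is *algebraic of type* $(s,d,W)$ if the same holds for polynomials in the coordinates of the feature vectors and in $W$ trainable parameters.

The nearest class-center (NCC) rule $\arg\min_c\|f(x)-\mu_f(S_c)\|$ is Euclidean of type $(k-1,1)$. Ridge regression is Euclidean of type $(k-1,kn)$, by Cramer's rule applied to its dual form.

**Notation.** We write $\mu_f(P)=\mathbb E_Pf(x)$ and $\mathrm{Var}_f(P)=\mathbb E_P\|f(x)-\mu_f(P)\|^2$, and $\mu_f(S)$ for an empirical mean. As in Galanti et al. (2022), collapse is measured by the class-distance normalized variance (CDNV)
$$
V_f(P,P')=\frac{\mathrm{Var}_f(P)+\mathrm{Var}_f(P')}{2\|\mu_f(P)-\mu_f(P')\|^2},
$$
which we set to $\infty$ if the means coincide. The letter $C$ denotes absolute constants, and $C_r$ constants depending only on $r$. We assume that all classes have densities with respect to one $\sigma$-finite measure. This serves only to make suprema of error probabilities measurable, through the separability of $L^1$.

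## 3 Shared Vocabularies

A *sampler* is a measurable map $G$ together with a random seed $Z$, independent of the classes, such that $G(P,Z)\sim P$ for every class $P$. Its *vocabulary size* is the expected number of distinct patches produced when all source classes use the same seed:
$$
N=\mathbb E\sum_{R\in\mathcal R}\big|\{G(\tilde P_c,Z)_R: c\in[l]\}\big| .
$$
The sampler is only a device for the analysis, and the actual data remain independent. The bounds of Section 4 hold for every $\mathcal D$ and every sampler. They are useful when $N$ grows slowly with $l$, as it does when no single part reveals much about the class.

To make this precise, suppose a sample of class $P$ is generated as follows. First a nuisance variable $\omega$, such as pose or background, is drawn independently of the class. Then, for $t=1,\dots,T$, the part $u_t$ is drawn with density
$$
q_t(\cdot)=q_t(\cdot\mid P,\omega,u_1,\dots,u_{t-1})
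$$
with respect to a probability measure $\nu_t(\cdot\mid\omega)$. The dependence of $q_t$ on the class, the nuisance and the earlier parts is arbitrary.

**Proposition 1.** *Let $\kappa\ge1$, and suppose that $\Pr[q_t(u_t)>\kappa]\le\beta$ for every $t$, where the probability is over $P\sim\mathcal D$ and the generation of the sample. Then there is a sampler with*
$$
N\le\sum_{R\in\mathcal R}\Big[(\kappa\log l)^{|R|}+|R|(1+l\beta)\Big].
$$

For bounded densities and receptive fields of bounded size, $N$ is therefore polylogarithmic in $l$. The condition concerns single parts only. Even with $\beta=0$, it allows $\lfloor\kappa\rfloor^T$ classes with disjoint supports.

When there are many weakly informative parts, their number can be replaced by their total information. We say that $\mathcal D$ has *information budget* $I\ge1$ if
$$
|\log q_t|\le\tau\ \text{ for all } t,\qquad\text{for some }\tau\in(0,1]\text{ with }T\tau^2\le I .
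$$
In this case each class is within Kullback–Leibler divergence $2I$ of a common reference distribution. Let $\mathcal F^r$ be the set of sums of functions of at most $r$ parts each, which need not be adjacent. Let $\mathcal F^\infty$ be the set of all bounded measurable feature maps.

**Proposition 2.** *Suppose $\mathcal D$ has information budget $I$. For each $r\in\mathbb N\cup\{\infty\}$ there are receptive fields with $\mathcal F^r\subset\mathcal F$, and a sampler with*
$$
N\le C_r(I\log^2l)^r\quad(r<\infty),\qquad N\le e^{4I}l^{1/4}\log l+2\quad(r=\infty).
$$

**Example.** Let $\phi$ be an unknown $\pm1$-valued function of a part, with mean zero under a measure $\nu$. Split the parts into runs of length $w$. Index the classes by a uniformly random $z\in\{\pm1\}^{T/w}$, and let the parts in run $j$ be independent with density $1+z_j\phi(u)/2$. This distribution has budget $T$. It has exponentially many classes, so with polynomially many source classes the target classes are almost always new. Averaging $\phi$ over each run gives a pooled map whose CDNV is about $3/(2w)$ for typical pairs. The number of classes in our bounds does not depend on how large a network is needed to compute $\phi$.

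## 4 Few-Shot Learning on Unseen Classes

### 4.1 Generalization to New Classes

Our first bound concerns the exact few-shot error and assumes no collapse.

**Theorem 1.** *Let $b=\lfloor l/k\rfloor$ and $M=(kn+1)N$.*

*(a) For a Euclidean rule of type $(s,d)$,*
$$
\mathbb E\sup_{f\in\mathcal F}|L(f)-\hat L(f)|\le M\sqrt{\frac{8\log(44sdb)}{b}}. \tag{1}
$$

*(b) For an algebraic rule of type $(s,d,W)$, the same bound holds with $\sqrt{W+pM}$ in place of $M$, for the supremum over $f\in\mathcal F_p$ and over the parameters of the rule.*

Changing one source class changes $\hat L$ by at most $k/l$. By McDiarmid's inequality, both bounds therefore hold with probability $1-\delta$ after adding $k\sqrt{\log(1/\delta)/(2l)}$.

For fixed $k$ and $n$, the gap in (1) is $\tilde O(N/\sqrt l)$. Once this is small, no pooled network can overfit to the source classes, however it was trained. Part (b) also applies to ReLU networks whose upper layers mix all positions. One cuts the network at a layer with local receptive fields and treats the layers above it as part of the rule. The layers below the cut then enter only through their receptive fields and output dimension.

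Network size matters only when $\hat L$ is estimated from the training samples themselves. Suppose there are $m>n$ samples per class, and the episode errors of the architecture have VC dimension $v$. Then the few-shot error on the training set is uniformly within $C\sqrt{vkn/(lm)}$ of $\hat L$ in expectation (Appendix B). Capacity is thus paid for by the total number of samples.

### 4.2 Neural Collapse Generalizes Faster

For a two-class episode, let $y=f(x)-\mu_f(S_1)$ and $y'=f(x)-\mu_f(S_2)$. For $\lambda\ge1$, define $L_\lambda(f)$ and $\hat L_\lambda(f)$ like $L(f)$ and $\hat L(f)$, with the error event replaced by $\|y'\|\le\lambda\|y\|$. This margin does not depend on the scale of $f$.

**Theorem 2.** *Consider the NCC rule and let $\gamma\in(0,1]$. There is a function $\Gamma\ge0$ of the source classes, with*
$$
\mathbb E\,\Gamma\le\frac{CnN\log^2l}{\gamma^2l},
$$
*such that every $f\in\mathcal F$ satisfies $L(f)\le(k-1)\big(2\hat L_{1+\gamma}(f)+\Gamma\big)$. In particular, for $\gamma=1$, every $f\in\mathcal F$ satisfies*
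$$
L(f)\le(k-1)\Big(18\big(1+\tfrac1n\big)\operatorname*{Avg}_{i\ne j}\min\{1,V_f(\tilde P_i,\tilde P_j)\}+\Gamma\Big). \tag{2}
$$

The first term in (2) is essentially the CDNV term of Galanti et al. (2022). The second replaces their class-level generalization term. It is $\tilde O(N/l)$, and it involves neither the weights nor a minimum distance between class means. Collapse can therefore be certified with about $N$ classes, while Theorem 1 needs about $N^2$.

### 4.3 A Single Classifier Is Competitive

We next compare an ordinary classifier with the best feature map for $\mathcal D$. We measure collapse by
$$
J(f)=\mathbb E\,\mathrm{Var}_f(P)+\mathbb E\big(1-\|\mu_f(P)-\mu_f(P')\|^2\big)_+,\qquad P,P'\sim\mathcal D\text{ independent}.
$$
After rescaling $f$, this is a form of the CDNV that tolerates a few close pairs. Indeed, for every $\Delta>0$,
$$
J(f/\Delta)\le \frac{\mathbb E\,\mathrm{Var}_f(P)}{\Delta^2}+\Pr\big[\|\mu_f(P)-\mu_f(P')\|<\Delta\big].
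$$
Let $\hat J$ be defined like $J$, with averages over source classes and over pairs of distinct source indices.

Let $\mathcal H\subset\mathcal F_1$ be a vector space, for example the pooled networks of a given depth and unrestricted width. The source loss of a classifier $h\in\mathcal H^l$ is its squared error against the one-hot labels, $\operatorname{Avg}_c\mathbb E_{x\sim\tilde P_c}\|h(x)-e_c\|^2$.

**Theorem 3.** *Suppose that, given the source classes, the expected source loss of the trained classifier $h$ exceeds the infimum over $\mathcal H^l$ by at most $\eta$. Let $U\in\mathbb R^{l\times l}$ minimize $\hat J(Uh)$ to within $1/l$. Then, for the NCC rule,*
$$
\mathbb E\,L(Uh)\le432(k-1)\inf_f\Big[J(f)+l\eta\,\mathbb E\|\mu_f(P)\|^2\Big]+\frac{CknN\log^2l}{l},
$$
*where $f$ ranges over feature maps of any dimension with coordinates in $\mathcal H$. The term containing $\eta$ can be omitted if the excess loss is below a positive threshold determined by the source classes.*

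The competitor $f$ may be chosen with full knowledge of $\mathcal D$. The classifier is trained without reference to $k$ or $n$, and we do not assume that it collapses. Fitting $U$ is a convex problem in $U^\top U$ that uses only the class means and covariances of the outputs of $h$.

For independent parts, we can also compare exact errors without losing a constant factor. Let $\pi_t(u)$ be the posterior distribution of the source label given $u_t=u$. This is the softmax output of the classifier that minimizes the population cross-entropy on that part. A *read-out* is a randomized feature map $\sum_t\varphi_t(\pi_t(u_t),\xi_t)$, where the $\varphi_t$ are bounded and measurable and the $\xi_t$ are fresh independent uniform variables.

**Proposition 3.** *Suppose the parts are independent under every class, the receptive fields are the single parts, and the rule is Euclidean. If $g$ minimizes $\hat L$ over read-outs to within $\eta$, then $\mathbb E\,L(g)-\inf_{f\in\mathcal F}L(f)$ is at most $\eta$ plus the right-hand side of (1).*

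## 5 The Number of Classes

A *meta-learner* is any procedure that receives the $l$ source distributions exactly, together with a target episode, and predicts the class of the query. It need not use a feature map.

Fix $k$, $n$ and $\epsilon\in(0,1/10]$, and let $L$ refer to the NCC rule. We define two class complexities.

- $l_{\rm any}(r,I)$ is the least $l$ for which some meta-learner has expected error at most $\inf_{f\in\mathcal F^r}L(f)+\epsilon$, for every $\mathcal D$ with budget $I$.
- $l_{\rm nc}(r,I)$ is the least $l$ for which some meta-learner has expected error at most $\epsilon$, for every $\mathcal D$ with budget $I$ and $\inf_{f\in\mathcal F^r}J(f)\le\epsilon/(1000k)$.

**Theorem 4.** *For each fixed $r<\infty$, as $I\to\infty$,*
$$
l_{\rm nc}(r,I)=\tilde\Theta(I^r),\qquad l_{\rm any}(r,I)=\tilde\Theta(I^{2r}).
$$
*For $r=\infty$, both quantities are $e^{\Theta(I)}$. The notation hides constants depending on $k,n,\epsilon,r$, and $\tilde\Theta$ also hides powers of $\log I$. The classifier of Theorem 3 attains the upper bounds on $l_{\rm nc}$.*

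The theorem quantifies the role of neural collapse: for pooled networks, it reduces the number of classes needed to its square root. When collapse is achievable, no special-purpose algorithm improves on the worst-case number of classes used by a single classifier by more than logarithmic factors. The case $r=\infty$ shows that some restriction on the architecture is necessary for a polynomial bound.

## 6 Conclusions

For pooled networks, the number of classes needed for few-shot transfer is set by the class information in a sample and by how many parts the network combines before pooling. The size of the network affects only the number of samples.

The results have limits. They are scaling laws, and they give no useful numerical bound for benchmarks with 64 source classes. For networks whose last receptive fields cover the whole input, only the lower layers are free of capacity terms. Theorem 3 assumes that training achieves a small excess loss, and it compares collapse rather than exact error. Our exact comparison for classifiers, Proposition 3, requires independent parts and a nonlinear read-out.

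## A Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The seed consists of $\omega$ and, given $\omega$, independent Poisson processes $\Xi_1,\dots,\Xi_T$. The points of $\Xi_t$ are pairs $(u,z)$ of a part and a height $z>0$, with intensity $\nu_t(du\mid\omega)\,dz$.

To sample from $P$, proceed through $t=1,\dots,T$. Let $u_t$ be the part of the point of $\Xi_t$ that minimizes $z/q_t(u)$ among the points with $q_t(u)>0$. Given $\omega$, the process $\Xi_t$ is independent of $P$ and of the earlier parts. By the mapping theorem, the points $(u,z/q_t(u))$ therefore form, conditionally, a Poisson process with intensity $q_t(u)\nu_t(du\mid\omega)\,dz$. Its lowest point $(u_t,E_t)$ has $u_t$ distributed with density $q_t$ and $E_t\sim\mathrm{Exp}(1)$. Hence the construction is a sampler.

Call the points of $\Xi_t$ with height at most $\kappa\log l$ the *pool* at position $t$. The pool sizes are independent Poisson variables with mean $\kappa\log l$. The selected point has original height $q_t(u_t)E_t$. It lies outside the pool only if $q_t(u_t)>\kappa$ or $E_t>\log l$, which has probability at most $\beta+1/l$.

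Fix $R$. The number of patches that can be assembled from the pools is at most the product of $|R|$ pool sizes, whose expectation is $(\kappa\log l)^{|R|}$. The expected number of source classes whose patch uses a point outside the pools is at most $l|R|(\beta+1/l)$. Summing over $R$ proves the claim. ∎

**Proof of Proposition 2.** Given the class, the nuisance and the earlier parts, $\log q_t(u_t)$ lies in $[-\tau,\tau]$. Since $\int\log q_t\,d\nu_t\le0$, its conditional mean is
$$
\int q_t\log q_t\,d\nu_t\le\int(q_t-1)\log q_t\,d\nu_t\le(e^\tau-1)\tau\le2\tau^2 .
$$
Regard a block of at most $w$ consecutive parts as a single part. Its density $q$ with respect to the product of the $\nu_t$ is the product of the $q_t$. By the Azuma–Hoeffding inequality,
$$
\Pr\Big[\log q>2w\tau^2+\sqrt{2w\tau^2\log l}\Big]\le1/l. \tag{3}
$$

For $r<\infty$, take $w=\max\{1,\lfloor1/(\tau^2\log l)\rfloor\}$. If $w=1$, then $\log q\le1$. Otherwise $w\tau^2\log l\le1$, and the threshold in (3) is at most $2/\log3+\sqrt2<4$. So Proposition 1 applies to the blocks with $\kappa=e^4$ and $\beta=1/l$.

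Since $w\ge1/(2\tau^2\log l)$, the number of blocks is $T'\le1+2T\tau^2\log l\le3I\log l$. Take as receptive fields all unions of $\min\{r,T'\}$ blocks. Any $r$ parts lie in one such field, so $\mathcal F^r\subset\mathcal F$. Moreover,
$$
N\le(3I\log l)^r\big((e^4\log l)^r+2r\big)\le C_r(I\log^2l)^r .
$$

For $r=\infty$, use a single block. The threshold in (3) is at most $2I+\sqrt{2I\log l}\le4I+\frac14\log l$. Apply Proposition 1 with $\kappa=e^{4I}l^{1/4}$ and $\beta=1/l$. ∎

## B Proof of Theorem 1

Split the first $kb$ source classes into disjoint $k$-tuples $\mathbf P_1,\dots,\mathbf P_b$. An episode has $kn+1$ slots, one for each sample. Draw one independent seed per slot. Let $X_i$ be the episode for $\mathbf P_i$ in which every slot is filled by the sampler, using the seed of that slot.

Given the classes, each $X_i$ has the correct distribution, although different episodes are dependent. Let $\hat M\ge1$ be the number of distinct pairs $(R,x_R)$ occurring in $X_1,\dots,X_b$. Each slot involves one seed and $b\le l$ independent classes, so
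$$
\mathbb E\hat M\le(kn+1)N=M. \tag{4}
$$

For a $\{0,1\}$-valued function $e$ of an episode, define $\ell_e$, $L(e)$ and $\hat L(e)$ as in Section 2, with $e$ in place of the error indicator.

**Lemma 1.** *Let $\mathcal E$ be a family of such functions. Let $\Pi$ be a random upper bound on the number of distinct vectors $(e(X_1),\dots,e(X_b))$ with $e\in\mathcal E$. Then*
$$
\mathbb E\sup_{e}|L(e)-\hat L(e)|\le\mathbb E\sqrt{\frac{8\log(2\Pi)}b},\qquad
\mathbb E\sup_{e}\big(L(e)-2\hat L(e)\big)_+\le\frac{9\,\mathbb E\log(2\Pi)}{2b}.
$$

*Proof.* The quantity $\hat L(e)$ is the average of $\frac1b\sum_i\ell_e(\mathbf P_i)$ over all permutations of the source classes. By convexity, it suffices to prove both bounds with $\frac1b\sum_i\ell_e(\mathbf P_i)$ in place of $\hat L(e)$.

Let $\sigma_1,\dots,\sigma_b$ be independent uniform signs. Note that $\ell_e(\mathbf P_i)$ is the expectation of $e(X_i)$ over the seeds. Symmetrization over the independent tuples, followed by Jensen's inequality over the seeds, bounds the first expectation by
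$$
\frac2b\,\mathbb E\sup_e\Big|\sum_i\sigma_i\ell_e(\mathbf P_i)\Big|
\le\frac2b\,\mathbb E\sup_e\Big|\sum_i\sigma_ie(X_i)\Big| .
$$
This step does not require the $X_i$ to be independent. Given the $X_i$, Massart's lemma bounds the expected supremum by $\sqrt{2b\log(2\Pi)}$. This proves the first claim.

For the second claim, add the zero function to $\mathcal E$. This accounts for the positive part and leaves at most $2\Pi$ vectors. Let $\mathbf P_i'$ be independent copies of the tuples, and write $\ell_i=\ell_e(\mathbf P_i)$ and $\ell_i'=\ell_e(\mathbf P_i')$. We have
$$
\ell_i'-2\ell_i=\tfrac32(\ell_i'-\ell_i)-\tfrac12(\ell_i'+\ell_i).
$$
Exchanging $\mathbf P_i$ and $\mathbf P_i'$ changes the sign of the first term only. Symmetrizing, splitting the supremum, and applying Jensen's inequality as before bounds the expectation by
$$
\frac1b\,\mathbb E\sup_e\sum_i(3\sigma_i-1)\ell_e(\mathbf P_i)\le\frac1b\,\mathbb E\sup_e\sum_i(3\sigma_i-1)e(X_i).
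$$
Finally, $\mathbb E\exp\big(\tfrac29(3\sigma_i-1)\big)=\exp(-\tfrac29)\cosh\tfrac23\le1$. Given the $X_i$, the expected maximum over at most $2\Pi$ binary vectors is therefore at most $\frac92\log(2\Pi)$. ∎

We use Warren's bound in the form given by Goldberg and Jerrum (1995). It states that $a\ge v$ polynomials of degree at most $d\ge1$ in $v$ real variables have at most $(8\mathrm e\,da/v)^v$ sign vectors in $\{-1,0,1\}^a$. For $a<v$ there are at most $3^a$. In all cases the number is at most $(22da)^v$.

**Proof of Theorem 1.** Apply Lemma 1 to the error indicators. Fix $X_1,\dots,X_b$. Every feature vector in these episodes is the sum of a fixed subset of the $\hat M$ vectors $\psi_R(x_R)$.

In case (a), every inner product of feature vectors is thus a fixed linear function of the Gram matrix of these $\hat M$ vectors. This matrix has $\hat M^2$ entries, whatever $p$ is. The $b$ error indicators are determined by the signs of $sb$ polynomials of degree at most $d$ in these entries. We may therefore take $2\Pi\le(44sdb)^{\hat M^2}$. The first bound of Lemma 1 and (4) give (1).

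In case (b), the variables are the $W$ parameters and the $p\hat M$ coordinates of the same vectors, so
$$
2\Pi\le(44sdb)^{W+p\hat M}. \tag{5}
$$
The claim follows from $\mathbb E(W+p\hat M)^{1/2}\le(W+pM)^{1/2}$. ∎

**Finite samples.** Define the training error as the average error over all episodes formed from distinct source classes and distinct training samples. Condition on the source classes. The difference between the training error and $\hat L$ is an average, over permutations of the classes and of the samples within each class, of means of $b\lfloor m/(n+1)\rfloor$ independent centered terms. Convexity and the VC inequality for independent variables give the bound $C\sqrt{vkn/(lm)}$ stated in Section 4.1.

## C Proof of Theorem 2

A union bound over the competing classes gives $L(f)\le(k-1)L_1(f)$, so we work with two-class episodes. Set
$$
t=\gamma/3,\qquad\lambda=\sqrt{\frac{1+t}{1-t}},\qquad p'=\lceil72\gamma^{-2}\log l\rceil .
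$$
Then $\lambda^2\le1+\gamma$.

**Low-dimensional maps.** Let $\Gamma_0=\sup_{g\in\mathcal F_{p'}}(L_\lambda(g)-2\hat L_\lambda(g))_+$. The event $\|y'\|\le\lambda\|y\|$ is determined by the sign of one quadratic polynomial. With $b=\lfloor l/2\rfloor$, the second bound of Lemma 1, together with (4) and (5), gives
$$
\mathbb E\,\Gamma_0\le\frac{9p'(2n+1)N\log(88b)}{2b}.
$$

**Projection.** Let $f\in\mathcal F_p$, and let $A$ be a $p'\times p$ matrix with independent $\mathcal N(0,1/p')$ entries. Then $Af\in\mathcal F_{p'}$. For a fixed vector $z$, the chi-squared tail bound gives
$$
\Pr\big[\,|\|Az\|^2-\|z\|^2|>t\|z\|^2\big]\le2\exp(-p't^2/8)\le2/l .
$$
For a fixed episode, both $\|y\|^2$ and $\|y'\|^2$ are thus preserved within factors $1\pm t$, except with probability $4/l$. When they are preserved,
$$
\|y'\|\le\|y\|\ \Longrightarrow\ \|Ay'\|\le\lambda\|Ay\|\ \Longrightarrow\ \|y'\|\le\lambda^2\|y\| .
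$$
Consequently,
$$
L_1(f)\le\mathbb E_AL_\lambda(Af)+\frac4l\le2\,\mathbb E_A\hat L_\lambda(Af)+\Gamma_0+\frac4l\le2\hat L_{1+\gamma}(f)+\Gamma_0+\frac{12}l .
$$
Since $N\ge1$, the first claim holds with $\Gamma=\Gamma_0+12/l$.

**CDNV.** Fix two classes with feature variances $v_1,v_2$, and let $\Delta=\|\mathbb Ey'\|$ be the distance between their means. If $\|y'\|\le2\|y\|$, then $\Delta\le\|y'-\mathbb Ey'\|+2\|y\|$. By the Cauchy–Schwarz inequality,
$$
\Delta^2\le3\big(\|y'-\mathbb Ey'\|^2+2\|y\|^2\big).
$$
The right-hand side has expectation $3\big(v_1+v_2/n+2v_1(1+1/n)\big)$. Apply Markov's inequality and average over the two orders of the classes. The averaged probability is at most $9(1+1/n)V_f$, and it is also at most $1$. Hence
$$
\hat L_2(f)\le9\big(1+\tfrac1n\big)\operatorname*{Avg}_{i\ne j}\min\{1,V_f(\tilde P_i,\tilde P_j)\},
$$
which proves (2). ∎

## D Proofs of Theorem 3 and Proposition 3

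**Proof of Theorem 3.** For two classes with variances $v_1,v_2$ and mean distance $\Delta$, we have $\min\{1,V\}\le v_1+v_2+2(1-\Delta^2)_+$. This follows by considering $\Delta^2\ge1/2$ and $\Delta^2<1/2$ separately. Thus (2) implies
$$
L(g)\le(k-1)\big(72\hat J(g)+\Gamma\big)\quad\text{for all }g\in\mathcal F. \tag{6}
$$

Fix the source classes and $h$. Work in $L^2$ of the pair $(c,x)$, where $c$ is uniform on $[l]$ and $x\sim\tilde P_c$. Let $h^*$ be the coordinatewise orthogonal projection of the label $e_c$ onto the closure of $\mathcal H$. The excess loss of $h$ is $\eta_h=\mathbb E\|h-h^*\|^2$.

Let $f$ have coordinates in $\mathcal H$. Let $A_f$ be the matrix with columns $\mu_c=\mu_f(\tilde P_c)$, and put $g=A_fh$. By linearity, $A_fh^*$ is the projection of $A_fe_c=\mu_c$, so it is at least as close to $\mu_c$ as $f$ is. By Pythagoras' theorem,
$$
\rho:=\mathbb E\|g(x)-\mu_c\|^2=\mathbb E\|A_fh^*-\mu_c\|^2+\mathbb E\|A_f(h-h^*)\|^2
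\le\operatorname*{Avg}_c\mathrm{Var}_f(\tilde P_c)+\eta_h\|A_f\|_F^2 .
$$

Let $\delta_c=\|\mu_g(\tilde P_c)-\mu_c\|$, so that $\rho=\operatorname{Avg}_c[\mathrm{Var}_g(\tilde P_c)+\delta_c^2]$. Write $\Delta^f_{ij}$ and $\Delta^g_{ij}$ for the distances between source class means. The triangle inequality gives $(\Delta^f_{ij})^2\le3\big((\Delta^g_{ij})^2+\delta_i^2+\delta_j^2\big)$, and hence
$$
\big(1-3(\Delta^g_{ij})^2\big)_+\le\big(1-(\Delta^f_{ij})^2\big)_++3\delta_i^2+3\delta_j^2 .
$$
It follows that
$$
\hat J(\sqrt3g)\le6\rho+\operatorname*{Avg}_{i\ne j}\big(1-(\Delta^f_{ij})^2\big)_+\le6\hat J(f)+6\eta_h\|A_f\|_F^2 .
$$
The $l\times l$ matrix $(3A_f^\top A_f)^{1/2}$ gives the same value of $\hat J$ as $\sqrt3A_f$. By the choice of $U$,
$$
\hat J(Uh)\le6\hat J(f)+6\eta_h\|A_f\|_F^2+1/l. \tag{7}
$$
For fixed $f$, we have $\mathbb E\hat J(f)=J(f)$ and $\mathbb E[\eta_h\|A_f\|_F^2]\le l\eta\,\mathbb E\|\mu_f(P)\|^2$. Substituting (7) into (6) and taking expectations proves the bound.

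For the last claim, choose $f_0$ with $\hat J(f_0)\le\inf_f\hat J(f)+1/l$. If $\eta_h\|A_{f_0}\|_F^2\le1/l$, then (7) gives $\hat J(Uh)\le6\inf_f\hat J(f)+13/l$. We conclude in the same way. ∎

**Proof of Proposition 3.** Under $\tilde P_c$, the part $u_t$ has density $l\,\pi_t(u)_c$ with respect to its law under the source mixture. This density is a function of $\pi_t(u)$. The conditional law of $u_t$ given $\pi_t(u_t)$ is therefore the same under every source class.

Use $\xi_t$ to draw $u_t'$ from this conditional law, defined arbitrarily outside a set of full source probability. Under each source class, $(u_1',\dots,u_T')$ has the same law as $x$, because the parts are independent. Hence, for any $f=\sum_t\psi_t(u_t)$, the read-out $\sum_t\psi_t(u_t')$ has source error exactly $\hat L(f)$. This gives $\mathbb E\hat L(g)\le L(f)+\eta$.

Read-outs are pooled maps of the enlarged parts $(u_t,\xi_t)$. Including the $\xi_t$ in the seed gives a sampler for the enlarged parts with the same $N$. Theorem 1(a) then bounds $\mathbb E[L(g)-\hat L(g)]$ by the right-hand side of (1). ∎

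## E Proof of Theorem 4

**Upper bounds.** Use the receptive fields and samplers of Proposition 2.

For $l_{\rm any}$, choose $\hat f\in\mathcal F^r$ minimizing $\hat L$ to within $\epsilon/2$, and use the NCC rule. Since $\mathbb E\hat L(f)=L(f)$ for fixed $f$, Theorem 1(a) gives
$$
\mathbb EL(\hat f)\le\inf_{f\in\mathcal F^r}L(f)+\epsilon/2+O\big(N\sqrt{\log l/l}\big).
$$
For $l_{\rm nc}$, apply Theorem 3 with $\mathcal H$ the real-valued maps in $\mathcal F^r$. The learner knows the source classes, so it can make the excess loss small enough to omit $\eta$. Its expected error is at most $0.432\epsilon+O(N\log^2l/l)$.

For $r<\infty$, the bound $N\le C_r(I\log^2l)^r$ makes the two remainder terms at most $\epsilon/2$ for some $l=\tilde O(I^{2r})$ and some $l=\tilde O(I^r)$, respectively. For $r=\infty$, the bound $N\le e^{4I}l^{1/4}\log l+2$ does so for some $l=e^{O(I)}$.

**The hard distributions.** Let $T=\lfloor I\rfloor$, and let the parts lie in $\{\pm1\}^B$ with the uniform measure $\nu$. For $a\in[B]$, let $P_a$ have independent parts with density $1+u(a)/2$. Thus all bits are independent, bit $a$ of each part has mean $1/2$, and the other bits are uniform. For a list $A$ of $K$ indices in $[B]$, let $\mathcal D_A$ choose a uniform position in the list and return the corresponding class. This distribution has budget $I$.

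**Lemma 2.** *Let $K\ge20k^2$ and $l\le K/(20k)$. For $B$ large enough, every meta-learner has expected error at least $0.4$ on $\mathcal D_A$ for some list $A$ without repetitions.*

*Proof.* Draw the entries of $A$ independently and uniformly. With probability at least $1-k(l+k)/K\ge0.9$, the $k$ target positions differ from each other and from all source positions. On this event, the target indices are independent, uniform, and independent of the source classes.

Each target class contributes $j\le(n+1)T$ parts to the episode. After averaging over its index, their density with respect to $\nu^j$ is
$$
\frac1B\sum_{a=1}^B\prod_{i=1}^j\big(1+u_i(a)/2\big).
$$
Under $\nu^j$, this is an average of $B$ independent variables with mean $1$ and second moment $(5/4)^j$. Its $L^1$ distance from $1$ is at most $\big((5/4)^{(n+1)T}/B\big)^{1/2}$.

As $B\to\infty$, the episode is therefore within total variation $o(1)$ of uniform noise, whichever class the query came from. The average error of any meta-learner is at least $0.9(1-1/k)-o(1)\ge0.45-o(1)$. Lists with repetitions have probability at most $K^2/B=o(1)$, which proves the lemma. ∎

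It remains to show that $\mathcal D_A$ admits a good feature map for large $K$. From now on $A$ has no repetitions.

**Finite $r$.** Define $f=(f_a)_{a\in A}\in\mathcal F^r$ by
$$
f_a(x)=\binom Tr^{-1}\sum_{S\subset[T],\,|S|=r}\ \prod_{t\in S}u_t(a).
$$
Under every class, the coordinates of $f$ are independent. Each has variance at most $r/T$, by Hoeffding's variance bound for U-statistics. Under $P_a$, the coordinate $f_a$ has mean $\theta=2^{-r}$. Every other coordinate has mean zero and variance $\sigma^2=\binom Tr^{-1}\le(r/T)^r$. Its fourth moment is at most $9^r\sigma^4$, by Bonami's inequality for polynomials of degree $r$ in uniform signs.

Distinct classes have means at squared distance $2\theta^2$, and two draws from $\mathcal D_A$ coincide with probability $1/K$. Hence
$$
J(f/\theta)\le\frac{r/T+K\sigma^2}{\theta^2}+\frac1K\le C_r\Big(\frac1T+\frac K{T^r}+\frac1K\Big). \tag{8}
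$$

Next, consider a two-class episode for distinct classes $P_a,P_{a'}$. The NCC rule errs only if $\sum_{j\in A}(y_j'^2-y_j^2)\le0$. We split this sum in two.

- For $j\in\{a,a'\}$, the variable $y_j$ has mean $0$ and $y_j'$ has mean $\pm\theta$. Each has variance at most $2r/T$. By Chebyshev's inequality, all four are within $\theta/4$ of their means, except with probability $128r/(T\theta^2)$. These two coordinates then contribute at least $2(\frac9{16}-\frac1{16})\theta^2=\theta^2$.
- For the other $j$, the terms $y_j'^2-y_j^2$ are independent and have mean zero. By Minkowski's inequality, each has variance at most $\mathbb Ey_j'^4+\mathbb Ey_j^4\le32\cdot9^r\sigma^4$. Their sum is at most $-\theta^2$ with probability at most $32\cdot9^rK\sigma^4/\theta^4$.

A union bound over the competing classes gives
$$
L(f)\le kC_r\Big(\frac1T+\frac K{T^{2r}}+\frac1K\Big). \tag{9}
$$

Let $c>0$ be small enough, depending on $k,\epsilon,r$, and let $I$ be large. With $K=\lfloor cT^r\rfloor$, inequality (8) gives $\inf_{\mathcal F^r}J\le\epsilon/(1000k)$. With $K=\lfloor cT^{2r}\rfloor$, inequality (9) gives $\inf_{\mathcal F^r}L\le\epsilon$. In either case a successful meta-learner must have error at most $2\epsilon\le0.2$. Lemma 2 forces $l>K/(20k)$, so $l_{\rm nc}=\Omega(I^r)$ and $l_{\rm any}=\Omega(I^{2r})$.

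**The case $r=\infty$.** Let $f_a(x)$ be the indicator of $\operatorname{Avg}_tu_t(a)>1/4$, and take $K=\lfloor e^{T/64}\rfloor$. Under $P_a$, Hoeffding's inequality shows that each coordinate of $f(x)$ differs from that of the unit vector $e_a$ with probability at most $e^{-T/32}$. Therefore
$$
\Pr[f(x)\ne e_a]\le\mathbb E\|f(x)-e_a\|^2\le\rho:=e^{-T/64}.
$$
For large $T$, distinct class means are at distance at least $\sqrt2-2\sqrt\rho\ge1$. Thus $J(f)\le\rho+1/K$ and $L(f)\le(kn+1)\rho+k/K$, and both tend to zero. Lemma 2 shows that both class complexities exceed $K/(20k)=e^{\Omega(I)}$. ∎
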